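\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Mn}[1]{\|#1\|_{\mathrm M}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Input-to-state Stability of Infinite Impulsive Networks with Independent Impulse Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies finite and countable networks in which every subsystem has its own impulse time sequence, so that the impulse times of the network may be dense. The flow is globally Lipschitz and may be unstable. The jumps are locally contractive and are coupled by a compact linear operator with singular values $\sigma_j$. We prove well-posedness and input-to-state stability (ISS) under a small-gain and dwell-time condition whose gain is the Matsaev norm $\sum_j\sigma_j/j$. Every subsystem must jump in each interval of a given length, and on bounded intervals the numbers of jumps must have a common finite bound. Neither this bound nor the size of the network enters the condition. Up to a term that is negligible when $\sigma_1$ is small compared with the Matsaev norm, no better condition in terms of singular values exists. If the Matsaev norm is infinite, then in a suitable orthonormal basis and for suitable periodic resets ISS fails at every nonzero coupling strength.
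\end{abstract}

\end{frontmatter}

\section{Introduction}

An impulsive system follows a differential equation and is reset at prescribed times, see \cite{SP95}. Lyapunov conditions for its input-to-state stability (ISS), in the sense of \cite{Son89}, were given by \cite{HLT08}. Small-gain theorems for subsystems that jump simultaneously are due to \cite{DKMN12} and \cite{DM13}.

\cite{DF16} allowed two subsystems to have different impulse time sequences. They pointed out that their theorem gains nothing from stabilizing impulses and therefore rarely applies to unstable flows. They left open how to weigh the different influences in such a network precisely. \cite{MYL18} treat subsystems with different types of instability by auxiliary clocks, at the price of larger gains. Infinite networks without impulses were studied by \cite{KMSNZ21}. All these theorems describe the coupling by a matrix of nonnegative gains, which discards cancellations between the inputs of a subsystem.

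Without its flow, an impulsive network is an asynchronous iteration. If arbitrary delays are allowed, cancellations are indeed useless \citep{CM69}. Impulsive networks have no delays, and in this case less is known. The subject goes back to \cite{KKKK84}, and \cite{Koz90} showed that there is no algebraic stability criterion in general. For a general Euclidean contraction with $N$ coordinates, equivalence of norms gives the sufficient gain bound $N^{-1/2}$, see \cite{BD18}. For positive semidefinite linear equations and a cyclic order of updates, \cite{Osw94} and \cite{OZ15} obtained convergence rates that depend logarithmically on the size and on the rank.

Our aim is to find the gain that decides whether stabilizing impulses survive the loss of a common clock, in networks of any size. Let the flow have Lipschitz constant $L$. Let every subsystem jump at least once in each interval of length $T$, and let each jump contract its distance to the corresponding component of $Gx$ by the factor $e^{-d}$. Here $G$ is a compact linear operator. The relevant gain is the \emph{Matsaev norm}
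\begin{equation*}
\Mn G=\sum_{j\geq1}\frac{\sigma_j(G)}{j},
\end{equation*}
where $\sigma_1(G)\geq\sigma_2(G)\geq\ldots$ are the singular values. Up to an error of order $(\|G\|\Mn G)^{1/2}$, the region in which these data guarantee ISS is
\begin{equation}\label{region}
\frac2\pi\Mn G+\tan\frac{LT}2<\tanh\frac d2,\qquad LT<\pi .
\end{equation}
Theorem~\ref{main} proves sufficiency, together with existence and uniqueness of solutions. For infinite networks it requires a common finite bound on the numbers of jumps in a bounded interval, but its constants do not depend on that bound. Theorem~\ref{sharp} gives counterexamples outside the region. Theorem~\ref{nec} shows that every compact operator with $\Mn G=\infty$ fails, however it is scaled, for some splitting of the state into subsystems and some impulse times.

Several ideas come from elsewhere. The norm $\Mn\cdot$ was introduced by \cite{Mat61} and governs triangular truncation, see \cite{GK70}. Our counterexamples adapt the extremal matrices of that theory, cf.\ \cite{Mat93}. The approach was suggested by the work of \cite{PX87} on nearly Hilbertian spaces that are stable under monotone changes of time. We fill in jumps as in the graph completions of \cite{BR88} and measure the resulting curve by the energy of \cite{Dou31}. The superposition of intervals that we use is familiar from \cite{BM03}. The cotangent weight for the flow is the clock function of \cite{CTN07}, which \cite{HBWNT13} applied to asynchronous communication. For $G=0$, condition \eqref{region} is a dwell-time bound of their type.

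Section 2 gives a motivating example and Section 3 defines the networks. Section 4 states the ISS theorem and derives it from an energy estimate, which is proved in Section 5. Necessary conditions are given in Section 6, and Section 7 discusses the scope of the results.

\section{Motivation}

\subsubsection{Example 1.}
Let $H_n$ be an orthogonal matrix of order $2^n$ with entries $\pm2^{-n/2}$. Let $G_0$ be the block diagonal operator on $\ell^2$ with blocks $n^{-2}H_n$, $n\geq1$. For $\varepsilon>0$ consider the scalar subsystems
\begin{equation}\label{ex}
\begin{cases}
\dot x_i(t)=\sin x_{i+1}(t)+u_i(t), & t\notin\mathbb T_i,\\
x_i(t)=\varepsilon\,(G_0x^-(t))_i, & t\in\mathbb T_i,
\end{cases}
\end{equation}
where $i\in\mathbb N$ and $x^-$ is the left limit. The flow is not ISS, so stability has to come from the jumps. If all $\mathbb T_i$ coincide, each impulse reduces the norm by the factor $\varepsilon$, and the analysis is immediate.

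If the $\mathbb T_i$ differ, an impulse changes only some coordinates and can increase the norm. Nonnegative gains do not help either. After the entries are replaced by their moduli, the $n$th block of $\varepsilon G_0$ has the eigenvalue $\varepsilon n^{-2}2^{n/2}$. Thus the gain matrix is unbounded for every $\varepsilon$. Finally, if $\bigcup_i\mathbb T_i$ is dense, solutions cannot be constructed from one impulse to the next.\hfill$\square$

One might hope that a small norm of the coupling is enough. Theorem~\ref{sharp} shows that it is not. One can also order all jumps by time and estimate the resulting triangular operator, as in \eqref{sampling} below. That estimate grows with the number of jumps of the fastest subsystem. The main difficulty is to remove this dependence.

\section{Infinite Impulsive Networks}

Let $i$ range over $\{1,\ldots,p\}$ or over $\mathbb N$. Let $H$ be the Hilbert space of all $x=(x_i)$ with $x_i\in\mathbb R^{n_i}$ and $|x|^2=\sum_i|x_i|^2<\infty$. We consider the network
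\begin{equation}\label{net}
\begin{cases}
\dot x_i=f_i(x,u), & t\notin\mathbb T_i,\\
x_i=y_i^-+g_i(x_i^--y_i^-)+w_i, & t\in\mathbb T_i,
\end{cases}
\end{equation}
where $y=Gx$, the operator $G$ on $H$ is linear and compact, and $\mathbb T_i\subset(t_0,\infty)$. We assume throughout that
\begin{itemize}
\item $f=(f_i)$ is continuous with values in $H$, has Lipschitz constant $L\geq0$ in $x$, and $|f(0,u)|\leq\chi(|u|)$ for some $\chi\in\mathcal K_\infty$;
\item $g_i(0)=0$ and $g_i$ has Lipschitz constant $q=e^{-d}$, where $0<d\leq\infty$.
\end{itemize}
For instance, the rule $x_i=Q_ix_i^-+(G'x^-)_i$ with $\|Q_i\|\leq q$ has this form with $G=\mathrm{diag}(I-Q_i)^{-1}G'$.

Let $N_i(t,s)$ be the number of points of $\mathbb T_i$ in $(s,t]$.

\begin{definition}
A family $(\mathbb T_i)$ belongs to the class $\mathcal S[T]$ if for all $t\geq t_0$
\begin{equation*}
\inf_iN_i(t+T,t)\geq1,\qquad \sup_iN_i(t,t_0)<\infty .
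\end{equation*}
\end{definition}
No other relation between the sequences is assumed. They may intersect and their union may be dense. For a finite network the second requirement only excludes finite accumulation points.

The input $u$ is measurable and locally bounded, with values in a separable Banach space, and $\|u\|_{[t_0,t]}$ is its supremum norm. The jump disturbances $w_i(\tau)$, $\tau\in\mathbb T_i$, are square summable over $i$ and over bounded time intervals. We put
\begin{equation*}
\|w\|_{[t_0,t]}^2=\sup_{s\geq t_0}\ \sum_i\ \sum_{\tau\in\mathbb T_i\cap(s,s+T],\ \tau\leq t}|w_i(\tau)|^2 .
\end{equation*}

\begin{definition}
A solution is a function $x$ whose components $x_i$ are right-continuous and absolutely continuous between the points of $\mathbb T_i$, which has $\sum_i\sup_{[t_0,t]}|x_i|^2<\infty$ for all $t$, and which satisfies \eqref{net}, the differential equation almost everywhere.
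\end{definition}
The summability makes $x$ right-continuous with left limits in $H$, so $y^-$ is well defined.

\begin{definition}
Network \eqref{net} is ISS if for all initial states and inputs it has a unique solution, and
\begin{equation*}
|x(t)|\leq\varrho(|x(t_0)|,t-t_0)+\psi\big(\|u\|_{[t_0,t]}+\|w\|_{[t_0,t]}\big)
\end{equation*}
with some $\varrho\in\mathcal{KL}$ and $\psi\in\mathcal K_\infty$. It is uniformly ISS over $\mathcal S[T]$ if the same $\varrho,\psi$ serve for all families in $\mathcal S[T]$.
\end{definition}

The letter $C$ denotes absolute constants, which may change from line to line.

\section{Sufficient Conditions for ISS}

\begin{thm}[Uniform ISS]\label{main}
There is an absolute constant $C_0$ with the following property. Let $0<\gamma\leq\omega$, $\|G\|\leq\gamma$, $\Mn G\leq\omega$, $LT<\pi$ and
\begin{equation}\label{SG}
\frac2\pi\,\omega+C_0\sqrt{\gamma\omega}+\tan\frac{LT}2<\tanh\frac d2 .
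\end{equation}
Then \eqref{net} is uniformly ISS over $\mathcal S[T]$. Its unique solution satisfies
\begin{equation*}
\begin{split}
|x(t)|\leq M\big(&e^{-\mu(t-t_0)/T}|x(t_0)|\\
&+T\chi(\|u\|_{[t_0,t]})+\|w\|_{[t_0,t]}\big),
\end{split}
\end{equation*}
where $M,\mu>0$ depend only on $\gamma$, $\omega$, $LT$ and $d$.
\end{thm}

By rescaling time we take $T=1$ in all proofs. Fix a bounded interval $[\tau_0,\tau_1)\subset[t_0,\infty)$. An \emph{event} is a pair $(i,t)$ with $t\in\mathbb T_i\cap(\tau_0,\tau_1)$. A \emph{path} is a function $x:[\tau_0,\tau_1)\to H$ of the form
\begin{equation*}
x_i(t)=x_i(\tau_0)+\int_{\tau_0}^t\dot x_i+\sum_{\tau\in\mathbb T_i\cap(\tau_0,t]}\Delta_i(\tau),
\end{equation*}
where $\dot x\in L^2$ and the jumps $\Delta$ are square summable over the events. For families indexed by events, $\|\cdot\|$ is the $\ell^2$ norm.

\begin{prop}\label{energy}
Let the network be finite, let the hypotheses of Theorem~\ref{main} hold with $T=1$, and let $(\mathbb T_i)\in\mathcal S[1]$. Suppose that a path $x$ and $y=Gx$ satisfy
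\begin{equation}\label{ineq}
|\dot x|\leq L|x|+v,\qquad |x_i-y_i^-|\leq q|x_i^--y_i^-|+v_i,
\end{equation}
almost everywhere and at all events, respectively, with $v,v_i\geq0$. Put $W^2=|x(\tau_0)|^2+\int v^2+\sum_{(i,t)}v_i(t)^2$. Then
\begin{equation}\label{est}
|x^-(\tau_1)|^2+\int_{\tau_0}^{\tau_1}\big(|x|^2+|\dot x|^2\big)+\|\Delta\|^2\leq M_0W^2,
\end{equation}
where $M_0$ depends only on $\gamma,\omega,L,d$.
\end{prop}

The proposition is proved in Section 5. To pass to infinite networks we use Matsaev's theorem (\cite{Mat61}; \cite{GK70}, Chapter III). It states that the strictly lower triangular part of a compact operator $S$, with respect to any finite ordered orthogonal decomposition, has norm at most $C\Mn S$. By taking finite submatrices, the same holds for every countable totally ordered decomposition.

\subsubsection{Proof of Theorem~\ref{main}.}
\emph{Step 1: sampling.} Let $m\geq1$ bound the number of events of each subsystem in $(\tau_0,\tau_1)$. For a path put $[x]=|x(\tau_0)|+\int|\dot x|+\|\Delta\|$. Minkowski's inequality gives
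\begin{equation}\label{sup}
\sum_i\sup|x_i|^2\leq m[x]^2 .
\end{equation}
Moreover, for every compact operator $G'$,
\begin{equation}\label{sampling}
\Big(\sum_{(i,t)}|(G'x^-(t))_i|^2\Big)^{1/2}\leq Cm\Mn{G'}\,[x].
\end{equation}
Indeed, the initial state and the flow contribute at most $\sqrt m\,\|G'\|[x]$, as in \eqref{sup}. Let $R$ map $\Delta$ to the sum of all jumps, so that $\|R\|\leq\sqrt m$. Order the events by time, grouping simultaneous ones. The contribution of the jumps is the strictly lower triangular part of $R^*G'R$ applied to $\Delta$. Matsaev's theorem gives \eqref{sampling}.

\emph{Step 2: \eqref{est} holds for infinite networks.} Let $Q_n$ be the projection onto the first $n$ subsystems and $G_n=Q_nGQ_n$. Then $\sigma_j(G_n)\leq\sigma_j(G)$. Also $\|G-G_n\|\to0$ and $\sigma_{2j-1}(G-G_n)\leq2\sigma_j(G)$, so $\Mn{G-G_n}\to0$ by dominated convergence.

If a path $x$ satisfies \eqref{ineq}, then so does $Q_nx$ for the finite network with coupling $G_n$, after $v$ is increased by $L|x-Q_nx|$ and $v_i$ by $2|((G-G_n)x^-)_i|$. These increments tend to zero in $L^2$ and $\ell^2$ by \eqref{sup} and \eqref{sampling}. Since $M_0$ does not depend on $n$, we obtain \eqref{est} for $x$. The number $m$ does not appear in it.

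\emph{Step 3: existence and uniqueness.} Take $\tau_0=t_0$ and fix the initial state. Identify paths with pairs $(\dot x,\Delta)\in L^2\times\ell^2$. For $\vartheta=(\vartheta_1,\vartheta_2)$ on the broken line from $(0,0)$ through $(1,0)$ to $(1,1)$, put
\begin{equation*}
\begin{split}
\Phi_\vartheta(x)=\Big(&\dot x-\vartheta_1f(x,u),\\
&\big(x_i-\vartheta_1y_i^--\vartheta_2g_i(x_i^--y_i^-)\big)_{(i,t)}\Big).
\end{split}
\end{equation*}
By Step 1 this is a Lipschitz map of $L^2\times\ell^2$ into itself, and $\Phi_\vartheta-\Phi_{\vartheta'}$ has Lipschitz constant $O(|\vartheta-\vartheta'|)$.

The difference of two paths $x,x'$ satisfies \eqref{ineq} with coupling $\vartheta_1G$ and $W=\|\Phi_\vartheta(x)-\Phi_\vartheta(x')\|$. By Step 2, each $\Phi_\vartheta$ is injective and its inverse has Lipschitz constant $\sqrt{M_0}$. The map $\Phi_{(0,0)}$ is onto, because it only prescribes the derivatives and the values after the jumps. If $\Phi_\vartheta$ is onto, then $\Phi_{\vartheta'}(x)=b$ is equivalent to
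\begin{equation*}
x=\Phi_\vartheta^{-1}\big(b+\Phi_\vartheta(x)-\Phi_{\vartheta'}(x)\big).
\end{equation*}
The right-hand side is a contraction when $|\vartheta-\vartheta'|$ is below a fixed positive number. After finitely many such steps we find that $\Phi_{(1,1)}$ is bijective.

Solutions restrict to paths with $\Phi_{(1,1)}(x)=(0,w)$. Conversely, these paths are consistent as $\tau_1$ increases, and by \eqref{sup} they define a solution.

\emph{Step 4: the ISS estimate.} By uniqueness we may set the inputs to zero after time $t$. Let $\delta=\chi(\|u\|_{[t_0,t]})+\|w\|_{[t_0,t]}$ and fix an integer $n\geq8M_0$. Apply \eqref{est} on $[\tau,\tau+n)$ and on its initial subintervals. Both the supremum and the integral of $|x|^2$ over this interval are at most $M_0(|x(\tau)|^2+n\delta^2)$. Hence some $\tau'\in[\tau+n/2,\tau+n)$ satisfies
\begin{equation*}
|x(\tau')|^2\leq\tfrac14|x(\tau)|^2+2M_0\delta^2 .
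\end{equation*}
Iteration from $\tau=t_0$ proves the theorem.\hfill$\square$

\begin{remark}
If $G$ has rank $r$, one can take $\omega=\gamma(1+\ln r)$. When $\tan(LT/2)<\tanh(d/2)$, gains of order $1/(1+\ln r)$ are thus admissible, whatever the number of subsystems.
\end{remark}

\subsubsection{Example 1 (revisited).}
Here $L=1$, $d=\infty$, $\|G_0\|=1$ and $\Mn{G_0}\leq2\sum_nn^{-2}<4$. Hence \eqref{ex} is uniformly ISS over $\mathcal S[T]$ whenever $T<\pi/2$ and $(8/\pi+2C_0)\varepsilon<1-\tan(T/2)$.\hfill$\square$

\section{The Energy Estimate}

In this section we prove Proposition~\ref{energy}. We replace each impulse time by a pause, during which the state moves along a segment. The pause lengths are chosen from all impulse sequences and from the singular vectors of $G$. With this choice, the influence of a jump on a time scale $j$ times shorter than the adjacent gaps is weighted roughly by $\sigma_j(G)$. Summation over the scales produces $\Mn G$.

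Put $\theta=\sqrt{\gamma/\omega}\in(0,1]$. We take $C_0\geq4$, so that $\gamma\leq1/4$. By \eqref{SG} we have $L<\pi/2$, and we may assume $L>0$.

Write $G=\sum_j\sigma_jb_ja_j^T$ with orthonormal bases $(a_j)$ and $(b_j)$. Then $G=\gamma BA$, where
\begin{equation*}
A=\sum_j\sqrt{\sigma_j/\gamma}\;a_ja_j^T,\qquad B=\sum_j\sqrt{\sigma_j/\gamma}\;b_ja_j^T .
\end{equation*}
Let $\mu_j=\theta^2j^{-1-\theta}/2000$. Since $2\sum_j\mu_j\leq\theta/500$, there are numbers $\varepsilon_i>0$ with
\begin{equation}\label{eps}
\varepsilon_i\geq\sum_j\mu_j\big(|(a_j)_i|^2+|(b_j)_i|^2\big),\qquad\sum_i\varepsilon_i\leq\frac{\theta}{400}.
\end{equation}

Extend $x$ by zero outside $[\tau_0,\tau_1)$. Outside $(\tau_0,\tau_1)$ replace every $\mathbb T_i$ by the points $\tau_0-n$ and $\tau_1+n$, $n\geq0$, and count them as events. The jump inequality in \eqref{ineq} holds at $\tau_0$ with $v_i=|x_i(\tau_0)|$. At $\tau_1$ it holds with $v_i=0$ and with $y_i(\tau_1)=0$ in place of $y_i^-(\tau_1)$. At the other new events it is trivial. Put $\mathbb T=\bigcup_i\mathbb T_i$.

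\subsubsection{Pauses.}
Given $r:\mathbb T\to[0,\infty)$, stretch the time axis by inserting an interval of length $2r(t)$, called a pause, at each $t\in\mathbb T$. When one subsystem is considered we omit the index $i$ from the following notation. Its impulse times are $t_k$, $k\in\mathbb Z$, in increasing order. Their pauses are $I_k$, with midpoints $s_k$. Its gaps are $\Gamma_k=(s_{k-1},s_k)$, of length $\ell_k$. With $\varphi(z)=((2/z)^{1/(1+\theta)}-1)_+$ define
\begin{equation}\label{D}
\begin{split}
D_k={}&\ell_{k+1}\Big(1+\sum_{j<k}\varphi\Big(\frac{s_{k+1}-s_j}{\ell_j}\Big)\Big)\\
&+\ell_k\Big(1+\sum_{j>k}\varphi\Big(\frac{s_j-s_{k-1}}{\ell_{j+1}}\Big)\Big).
\end{split}
\end{equation}

\begin{lem}\label{pauses}
There is $r>0$ such that all gaps have length at most $3/2$ and
\begin{equation}\label{fixed}
r(t)=\sum_{(i,k):\ t^i_k=t}\varepsilon_iD^i_k\qquad\text{for all }t\in\mathbb T .
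\end{equation}
\end{lem}
\begin{pf}
Let $\mathcal R$ be the set of all $r\geq0$ whose sum over each interval $[a,a+1]$ is at most $1/4$. It is convex and compact in the product topology. On $\mathcal R$ we have $t_k-t_{k-1}\leq\ell_k\leq3/2$. Therefore the terms of \eqref{D} with $|t_j-t_k|\geq3$ vanish, and each $D_k$ is continuous on $\mathcal R$.

The function $\varphi$ is nonincreasing and has integral $2/\theta$. For fixed $j$ this gives
\begin{equation*}
\sum_{k>j}\ell_{k+1}\varphi\Big(\frac{s_{k+1}-s_j}{\ell_j}\Big)\leq\frac{2\ell_j}\theta ,
\end{equation*}
and the second sum in \eqref{D} is symmetric to the first. Thus a gap of length $\ell$ contributes at most $2\ell+4\ell/\theta\leq6\ell/\theta$ to $\sum_kD_k$.

If we sum only over $t_k\in[a,a+1]$, the contributing gaps lie in $[a-4,a+5]$ in the original time. Their total stretched length is at most $27/2$, so this sum is at most $81/\theta$. By \eqref{eps}, the right-hand side of \eqref{fixed} maps $\mathcal R$ into itself. The Schauder--Tychonoff theorem gives a fixed point, which is positive because $D_k>0$.
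\end{pf}

\subsubsection{Intervals.}
Fix these pauses. On the set of intervals $J=(a,a+l)$ of the stretched axis consider the measure
\begin{equation*}
d\nu=\frac{da\,dl}{\pi l^2}.
\end{equation*}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ for the pairing and the norm in $L^2(\nu)$, and we ignore null sets.

For a fixed subsystem, let $\Omega$ consist of the intervals that contain some $s_k$ and do not lie inside a pause. For $J\in\Omega$ let $\alpha(J)$ and $\beta(J)$ be the first and the last $k$ with $s_k\in J$. Sets described through $\alpha$ and $\beta$ are subsets of $\Omega$. Let $\one_k$ be the indicator of $\{\alpha\leq k\leq\beta\}$. For $j\leq k$ put
\begin{equation*}
\begin{split}
R_{jk}&=\{\alpha=j,\ \beta\geq k\}\cup\{\alpha>j,\ \beta=k\},\\
R^*_{jk}&=\{\alpha\leq j,\ \beta=k\}\cup\{\alpha=j,\ \beta<k\}.
\end{split}
\end{equation*}
These sets have finite measure. We have $R_{kk}=\{\alpha=k\}$, $R^*_{kk}=\{\beta=k\}$ and
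\begin{equation}\label{dual}
J'\in R_{\alpha(J)\beta(J)}\iff J\in R^*_{\alpha(J')\beta(J')}.
\end{equation}

The next lemma is where the singular values enter.

\begin{lem}\label{weights}
There are measurable functions $F_i(J)\in(0,2]$ such that the matrix $F(J)=\mathrm{diag}(F_i(J)I_{n_i})$ satisfies
\begin{equation}\label{dom}
A^TA\leq F(J),\qquad BB^T\leq F(J),
\end{equation}
and, for every subsystem $i$ and all $j\leq k$,
\begin{equation}\label{rows}
\int_{R_{jk}}F_i\,d\nu\leq\lambda^2,\qquad\int_{R^*_{jk}}F_i\,d\nu\leq\lambda^2 .
\end{equation}
Here $\lambda^2=1/(\pi\theta^2)+C_1/\theta$ with an absolute constant $C_1\geq1$.
\end{lem}
\begin{pf}
Put $K_i(J)=|J|^{-1}\sum_kD_k\one_k(J)$ and $K=\mathrm{diag}(K_iI_{n_i})$. If $\one_k(J)=1$, then $J$ contains one half of $I_k$. Hence \eqref{fixed} gives $\sum_i\varepsilon_iK_i\leq1$.

Let $P_m$ be the orthogonal projection onto the span of $a_1,\ldots,a_m$. By \eqref{eps}, $\mu_m\tr(P_mKP_m)\leq1$. Therefore $\|(I+\theta\mu_mK)^{1/2}P_m\|^2\leq1+\theta$, that is,
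\begin{equation*}
P_m\leq(1+\theta)(I+\theta\mu_mK)^{-1}.
\end{equation*}
Let $\kappa_1=1-\sigma_2/\gamma$ and $\kappa_m=(\sigma_m-\sigma_{m+1})/\gamma$ for $m\geq2$, with $\sigma_m=0$ beyond the dimension. Then $\sum\kappa_m=1$ and $A^TA\leq\sum\kappa_mP_m$. The same argument applies to $BB^T$ and the $b_j$. So \eqref{dom} holds for
\begin{equation*}
F_i=\sum_m\kappa_m\frac{1+\theta}{1+\theta\mu_mK_i}.
\end{equation*}

We claim that for all $z\geq1$
\begin{equation}\label{level}
\pi\,\nu\big(R_{jk}\cap\{K_i\leq z\}\big)\leq2+(1+\theta)\ln z .
\end{equation}
We use the bound $\int_{l_0}^\infty\min(l,b)\,l^{-2}dl\leq1+\ln_+(b/l_0)$. Let $\delta=s_k-s_j$ and $\zeta=\min\{\ln z,\ln_+(\ell_j/\delta)\}$, with $\zeta=\ln z$ if $j=k$.

Consider the intervals of length $l$ in the first part of $R_{jk}$. Their left ends fill a set of measure at most $\min(l,\ell_j)$. We have $l\geq\delta$, and $K_i\leq z$ forces $l\geq D_j/z\geq\ell_j/z$. So this part contributes at most $1+\zeta$ to the left side of \eqref{level}.

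The second part is empty if $j=k$. Otherwise its left ends fill a set of measure at most $\min(l,b)$, where $b=\min(\delta,\ell_{k+1})$, and $K_i\leq z$ forces $l\geq D_k/z$. We have $b\leq D_k$. Considering $\delta\geq\ell_{k+1}$ and $\delta<\ell_{k+1}$ separately, we also get
\begin{equation*}
b\Big(\frac{\ell_j}\delta\Big)^{\frac1{1+\theta}}\leq\ell_{k+1}\Big(\frac{2\ell_j}{\delta+\ell_{k+1}}\Big)^{\frac1{1+\theta}}\leq D_k .
\end{equation*}
Thus $D_k\geq be^{\zeta/(1+\theta)}$, and the second part contributes at most $1+\ln z-\zeta/(1+\theta)$. This proves \eqref{level}.

For $c>0$ write $(1+cK_i)^{-1}=\int_{K_i}^\infty c(1+cz)^{-2}dz$. Then \eqref{level} yields
\begin{equation*}
\pi\int_{R_{jk}}\frac{d\nu}{1+cK_i}\leq2+(1+\theta)\ln\Big(1+\frac1c\Big).
\end{equation*}
Take $c=\theta\mu_m$ and sum over $m$. Summation by parts gives $\sum\kappa_m\ln m\leq\Mn G/\gamma\leq\theta^{-2}$. Hence
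\begin{equation*}
\int_{R_{jk}}F_i\,d\nu\leq\frac{(1+\theta)^3}{\pi\theta^2}+C\Big(1+\ln\frac1\theta\Big)\leq\frac1{\pi\theta^2}+\frac{C_1}\theta .
\end{equation*}
Reversal of time preserves \eqref{D} and exchanges the sets $R$ and $R^*$. This gives the second bound in \eqref{rows}.
\end{pf}

Three kinds of error terms will occur. Put
\begin{equation*}
e_k(J)=\frac{|J\cap I_k|}{|I_k|}-\one_k(J).
\end{equation*}
For $\phi\in L^2(\Gamma_k)$ put $\mathcal E_k\phi(J)=\int_{J\cap\Gamma_k}\phi$ if $J$ has an end in $\Gamma_k$, and $\mathcal E_k\phi(J)=0$ otherwise. Two intervals \emph{cross} if they intersect and neither contains the other.

\begin{lem}\label{errors}
(a) $\|e_k\|_\nu^2\leq1/2$ and $\|\mathcal E_k\phi\|_\nu\leq\|\phi\|_{L^2}$. In each of these two families, at most two functions are nonzero at a given $J$.

(b) The operator on $L^2(\nu)$ whose kernel is the indicator of crossing has norm at most $8/\pi$.
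\end{lem}
\begin{pf}
(a) The function $e_k$ vanishes unless $J$ has an end in $I_k$, so the last assertion is clear. By scale invariance take $I_k=[0,1]$. Intervals inside $I_k$ contribute $1/(2\pi)$ to $\|e_k\|^2_\nu$. Those with exactly one end $s$ in $I_k$ contribute
\begin{equation*}
\frac1\pi\int_0^1\frac{\min(s,1-s)^2}{s(1-s)}\,ds\leq\frac1\pi .
\end{equation*}
Next, $|\mathcal E_k\phi|^2\leq\min(l,\ell_k)\int_{J\cap\Gamma_k}|\phi|^2$. The intervals of length $l$ that contain a given point of $\Gamma_k$ and have an end in $\Gamma_k$ have left ends in a set of measure at most $\min(l,\ell_k)$. Integration gives $\|\mathcal E_k\phi\|_\nu^2\leq(2\ell_k/\pi)\|\phi\|_{L^2}^2$, and $2\ell_k\leq3$.

(b) The intervals of length $l$ that cross $J$ have left ends in a set of measure $2\min(l,|J|)$. So the integral of $|J'|^{1/2}$ over all $J'$ crossing $J$ is $(8/\pi)|J|^{1/2}$. Apply Schur's test.
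\end{pf}

\subsubsection{Proof of Proposition~\ref{energy}.}
\emph{Step 1: the energy.} Let $X$ be the continuous function on the stretched axis that follows $x$ outside the pauses and is affine on each pause. It has compact support and $X'\in L^2$. Put $X[J]=\int_JX'$ and
\begin{equation*}
E=\|AX[\cdot]\|_\nu<\infty,\qquad Z=\gamma E .
\end{equation*}
The intervals inside the pauses give
\begin{equation}\label{jumps}
\sum_{t\in\mathbb T}|A(x(t)-x^-(t))|^2\leq2\pi E^2 .
\end{equation}

For a compactly supported $\Psi$ with $\Psi'\in L^2$, Plancherel's theorem gives $\|\Psi[\cdot]\|_\nu^2=\frac1{2\pi}\int|z||\hat\Psi(z)|^2dz$. Hence two such functions satisfy $|\int\Psi_1\Psi_2'|\leq\|\Psi_1[\cdot]\|_\nu\|\Psi_2[\cdot]\|_\nu$. Take for $\Psi_1$ the coordinates of $AX$ and apply the Riesz representation theorem. We obtain a vector function $h^0$ with $\|h^0\|_\nu\leq E$ such that $h=\gamma Bh^0$ and $Y=GX$ satisfy
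\begin{equation}\label{rep}
\int Y\phi\,ds=\int h(J)\Big(\int_J\phi\Big)d\nu(J)
\end{equation}
for every compactly supported scalar $\phi\in L^2$ with integral zero. From $\|B\|\leq1$ and \eqref{dom},
\begin{equation}\label{h}
\sum_i\|h_i\|_\nu^2\leq Z^2,\qquad\sum_i\int\frac{|h_i|^2}{F_i}\,d\nu\leq Z^2 .
\end{equation}

\emph{Step 2: the jumps.} Fix a subsystem $i$. Let $\bar y_k$ be the mean of $Y_i$ over $I_k$, and put
\begin{equation*}
\hat y_k=\bar y_k-\langle h_i,e_k\rangle,\quad h_k^-=\int_{\alpha=k}\!h_i\,d\nu,\quad h_k^+=\int_{\beta=k}\!h_i\,d\nu .
\end{equation*}
By \eqref{rep}, $\hat y_k-\hat y_j=\langle h_i,\one_k-\one_j\rangle$. In particular $\hat y_{k+1}-\hat y_k=h^-_{k+1}-h_k^+$. So we can attach to the gaps vectors $c_k$ such that
\begin{equation*}
\hat y_k=c_k+h_k^-=c_{k+1}+h_k^+ .
\end{equation*}
Put $\xi_i(t)=x_i(t)-c_k$ on $(t_{k-1},t_k)$. Let $\xi_k^-$ and $\xi_k^+$ be its limits at $t_k$ from the left and from the right, and let $\eta_k=x_i(t_k)-\hat y_k$. Then
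\begin{equation}\label{split}
x_i^-(t_k)-\hat y_k=\xi_k^--h_k^-,\qquad\xi_k^+=\eta_k+h_k^+ .
\end{equation}

From now on, norms of such families are taken over all $i$ and $k$. By \eqref{rows}, \eqref{h} and the Cauchy--Schwarz inequality, $\|h^\pm\|\leq\lambda Z$. Put
\begin{equation*}
N=\|\xi^-\|+\lambda Z .
\end{equation*}
Lemma~\ref{errors}(a) gives $\|\hat y-\bar y\|\leq Z$. The values of $y_i$ in the jump inequalities are values of $Y_i$ at ends of pauses. By \eqref{jumps} they differ from $\bar y$ by at most $\sqrt{\pi/2}\,Z$ in norm. Since $2(1+\sqrt{\pi/2})<5$, \eqref{ineq} and \eqref{split} give
\begin{equation}\label{I1}
\begin{gathered}
\|\eta\|\leq qN+5Z+W,\\
\|\xi^+\|\leq\lambda Z+\|\eta\|,\qquad\|\Delta\|\leq N+\|\eta\| .
\end{gathered}
\end{equation}
Here $\Delta$ includes the final jump $-x^-(\tau_1)$.

\emph{Step 3: the flow.} Let $U$, $V$ and $\Xi$ be the $L^2$ norms of $x$, $\dot x$ and $\xi$ in the original time. Let $\phi_k$ equal $1/(t_k-t_{k-1})$ on the part of $\Gamma_k$ outside all pauses, and zero elsewhere. Apply \eqref{rep} to $\phi_k$ minus the uniform density on $I_k$. It shows that the mean of $y_i$ over $(t_{k-1},t_k)$ equals $c_k+\langle h_i,\mathcal E_k\phi_k\rangle$. By Lemma~\ref{errors}(a),
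\begin{equation*}
\sum_{i,k}(t_k-t_{k-1})|\langle h_i,\mathcal E_k\phi_k\rangle|^2\leq2Z^2 .
\end{equation*}
Since $\|y\|_{L^2}\leq\gamma U$, we obtain the first of the inequalities
\begin{equation}\label{I2}
|U-\Xi|\leq\gamma U+2Z,\qquad V\leq LU+W .
\end{equation}
The second is \eqref{ineq}. All but finitely many gaps have duration one and carry the constant value $\xi_i=-c_k$. Hence all norms introduced so far are finite.

Subtracting the affine interpolant of $\xi_i$ on each gap and using Wirtinger's inequality, we get
\begin{equation}\label{I3}
\Xi\leq\|\xi^-\|+\|\xi^+\|+V/\pi .
\end{equation}
Let $\rho=\tan(\pi/4-L/2)\in(0,1)$. On $(t_{k-1},t_k)$ the function $\kappa(t)=\cot(\pi/4-L/2+L(t-t_{k-1}))$ starts at $1/\rho$ and stays above $\rho$. Since $\dot\kappa=-L(1+\kappa^2)$, the derivative of $\kappa|\xi_i|^2$ is at most $-L|\xi_i|^2+|\dot x_i|^2/L$. Integration and summation give
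\begin{equation}\label{I4}
\rho\|\xi^-\|^2+L\Xi^2\leq\rho^{-1}\|\xi^+\|^2+V^2/L .
\end{equation}

\emph{Step 4: the bound for $E$.} Let $\dot x_i$ also denote the flow derivative on the stretched axis, extended by zero to the pauses. Splitting $X_i'$ into jumps and flow, we have
\begin{equation}\label{inc}
X_i[J]=\big(x_i(t_\beta)-x_i^-(t_\alpha)\big)+\sum_k\big(\Delta_i(t_k)e_k+\mathcal E_k\dot x_i\big),
\end{equation}
where the first bracket is omitted for $J\notin\Omega$. This bracket equals $\eta_\beta-\xi_\alpha^-+(\hat y_\beta-c_\alpha)$. Further,
\begin{equation*}
\hat y_\beta-c_\alpha=\langle h_i,\one_\beta-\one_\alpha\rangle+h_\alpha^- .
\end{equation*}
Write $\alpha',\beta'$ for the indices of the variable of integration $J'$. The last expression is the integral of $h_i$ over $\{\alpha\leq\alpha'\leq\beta\leq\beta'\}$ minus its integral over $\{\alpha'<\alpha\leq\beta'<\beta\}$. Every $J'$ in these two sets either belongs to $R_{\alpha\beta}$ or crosses $J$. By \eqref{rows} and \eqref{dual},
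\begin{equation*}
\begin{split}
\int_\Omega F_i\Big(\int_{R_{\alpha\beta}}|h_i|\,d\nu\Big)^2d\nu&\leq\lambda^2\int_\Omega F_i\int_{R_{\alpha\beta}}\frac{|h_i|^2}{F_i}\,d\nu\,d\nu\\
&\leq\lambda^4\int\frac{|h_i|^2}{F_i}\,d\nu .
\end{split}
\end{equation*}

By \eqref{dom}, $E^2\leq\sum_i\int F_i|X_i[J]|^2d\nu$. We estimate the terms of \eqref{inc} in this weighted norm. The integrals over $R_{\alpha\beta}$ contribute at most $\lambda^2Z$, by \eqref{h}. The terms $\eta_\beta$ and $\xi^-_\alpha$ contribute at most $\lambda\|\eta\|$ and $\lambda\|\xi^-\|$, by \eqref{rows}. The crossing intervals and the sum over $k$ are estimated by $F_i\leq2$ and Lemma~\ref{errors}. Altogether
\begin{equation}\label{I5}
Z/\gamma=E\leq\lambda(N+\|\eta\|)+4Z+2\|\Delta\|+2V .
\end{equation}

\emph{Step 5: conclusion.} Inequalities \eqref{I1}--\eqref{I4} and \eqref{I5} define a closed cone in the nonnegative variables
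\begin{equation*}
Z,\ \|\xi^-\|,\ \|\xi^+\|,\ \|\eta\|,\ \|\Delta\|,\ U,\ V,\ \Xi,\ W .
\end{equation*}
The cone depends only on $\gamma,\omega,L,d$. We show that its only point with $W=0$ is the origin. By compactness of its unit sphere, all variables are then bounded by a fixed multiple of $W$, which gives \eqref{est}.

Let $W=0$. Recall that $\gamma\leq1/4$, $L<\pi/2$ and $\lambda\geq1$. From \eqref{I2} and \eqref{I3} we get $U\leq4(\|\xi^-\|+\|\xi^+\|+2Z)$. Together with \eqref{I1} this bounds all variables by $CN$. Suppose that $N>0$. Then \eqref{I5} gives
\begin{equation*}
\lambda Z\leq aN,\qquad a=(1+q)(\gamma\lambda^2+C\gamma\lambda),
\end{equation*}
and in particular $Z\leq C\gamma\lambda N$. The definitions of $\theta$ and $\lambda$ give
\begin{equation}\label{gl}
\gamma\lambda^2=\omega/\pi+C_1\sqrt{\gamma\omega},\qquad\gamma\lambda\leq C\sqrt{\gamma\omega}.
\end{equation}
Since $\tanh(d/2)=(1-q)/(1+q)$, condition \eqref{SG} with a large $C_0$ implies $a\leq1/2$. Thus $\|\xi^-\|\geq(1-a)N\geq N/2$. By \eqref{I4} and \eqref{I2},
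\begin{equation*}
\begin{split}
\rho^2\|\xi^-\|^2-\|\xi^+\|^2&\leq\rho L(U^2-\Xi^2)\\
&\leq2\rho LU(\gamma U+2Z)\leq C\rho\gamma\lambda N^2 .
\end{split}
\end{equation*}
Division by $\rho\|\xi^-\|+\|\xi^+\|\geq\rho N/2$ gives $\rho\|\xi^-\|\leq\|\xi^+\|+C\gamma\lambda N$. Add $\|\xi^-\|$ to both sides and use \eqref{I1}. We obtain
\begin{equation*}
(1+\rho)(1-a)\leq1+q+C\gamma\lambda .
\end{equation*}
Divide by $(1+\rho)(1+q)/2$ and use \eqref{gl}:
\begin{equation*}
\tanh\frac d2-\tan\frac L2=\frac2{1+q}-\frac2{1+\rho}\leq\frac2\pi\omega+C\sqrt{\gamma\omega}.
\end{equation*}
None of the constants $C$ depends on $C_0$. For a sufficiently large $C_0$ this contradicts \eqref{SG}. Hence $N=0$ and all variables vanish.\hfill$\square$

\section{Necessary Conditions}

Both results of this section use the orthogonal matrix $\Pi$ of even order $p$ defined by $\Pi\mathbf e_j=\mathbf e_{j+1}$ for $j<p$ and $\Pi\mathbf e_p=-\mathbf e_1$. Its eigenvalues are $e^{\mathrm i\vartheta_j}$, where $\vartheta_j=(2j-1)\pi/p$. We choose orthonormal eigenvectors $\mathbf u_j$ with first coordinate $p^{-1/2}$. Then $\mathbf e_1=p^{-1/2}\sum_j\mathbf u_j$ and $\bar{\mathbf u}_j=\mathbf u_{p+1-j}$. For fixed $k$,
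\begin{equation}\label{cot}
\frac1p\cot\frac{\vartheta_k}2\to\frac2{\pi(2k-1)}\qquad\text{as }p\to\infty .
\end{equation}
We take $t_0=0$.

\begin{thm}\label{sharp}
Let $\sigma_1\geq\sigma_2\geq\ldots\geq0$ be given numbers, $LT<\pi$ and
\begin{equation*}
\frac2\pi\sum_{j\geq2}\frac{\sigma_j}j+\tan\frac{LT}2>\tanh\frac d2 .
\end{equation*}
Then there is a finite linear network \eqref{net} with constants $L$ and $d$, scalar subsystems, $\sigma_j(G)\leq\sigma_j$ for all $j$, and $T$-periodic impulse sequences from $\mathcal S[T]$, which has a nonzero periodic solution for zero inputs. In particular, it is not ISS.
\end{thm}
\begin{pf}
Choose $b\in[0,\pi/2]$, with $b<L$ or $b=0$, such that $\kappa=\tanh(d/2)-\tan(b/2)$ is either zero or lies strictly between $0$ and $\frac2\pi\sum_{j\geq2}\sigma_j/j$. Put $\delta=b/p$ and $r=\tan(\delta/2)$. For large $p$ we have $r\leq\tanh(L/(2p))$. Define
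\begin{equation*}
\begin{split}
z_j&=-\frac12-\frac12\,\frac{\sin\delta+\mathrm i\sin\vartheta_j}{\cos\delta-\cos\vartheta_j},\\
\lambda_j&=2p\artanh\Big(r\,\frac{(1-r)e^{\mathrm i\vartheta_j}-(1+r)}{(1+r)e^{\mathrm i\vartheta_j}-(1-r)}\Big).
\end{split}
\end{equation*}
The last fraction has modulus one, so $|\lambda_j|\leq2p\artanh r\leq L$. Direct substitution gives
\begin{equation*}
e^{\lambda_j/p}=\frac{(\cos\delta+\sin\delta)e^{\mathrm i\vartheta_j}-1}{e^{\mathrm i\vartheta_j}-\cos\delta+\sin\delta}=\frac{e^{\mathrm i\vartheta_j}z_j}{z_j+1}.
\end{equation*}
Let $\mathbf z=p^{-1/2}\sum z_j\mathbf u_j$, and define the matrix $\Lambda$ by $\Lambda\mathbf u_j=\lambda_j\mathbf u_j$. Both are real, $\|\Lambda\|\leq L$, and
\begin{equation}\label{wave}
e^{\Lambda/p}(\mathbf z+\mathbf e_1)=\Pi\mathbf z .
\end{equation}
Logarithmic differentiation of $\prod_j2(\cos\delta-\cos\vartheta_j)=2+2\cos p\delta$ shows that
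\begin{equation*}
\mathbf e_1^T\mathbf z=\frac1p\sum_jz_j=-\frac12-\frac12\tan\frac b2 .
\end{equation*}

For $c\in[0,1]$, $k\leq p/2$ and $j\in\{k,p+1-k\}$ put $G\mathbf u_j=c\,\sigma_{2k}(\bar z_j/|z_j|)\mathbf u_j$. This matrix is real and $\sigma_j(G)\leq\sigma_j$. Since $|z_k|\geq\frac12\cot(\vartheta_k/2)$,
\begin{equation*}
\mathbf e_1^TG\mathbf z=\frac{2c}p\sum_{k\leq p/2}\sigma_{2k}|z_k|\geq c\sum_{k\leq p/2}\frac{\sigma_{2k}}p\cot\frac{\vartheta_k}2 .
\end{equation*}
By \eqref{cot}, the lower limit of the last sum is at least $\frac2\pi\sum_k\sigma_{2k}/(2k-1)\geq\frac1\pi\sum_{j\geq2}\sigma_j/j$. So for large $p$ we can choose $c$ with $\mathbf e_1^TG\mathbf z=\kappa/2$. Then
\begin{equation}\label{unit}
(1+q)\,\mathbf e_1^T(G-I)\mathbf z=1 .
\end{equation}

Take $f(x,u)=\Lambda x+u$, $g_i(s)=-qs$ and $\mathbb T_i=i/p+\{0,1,2,\ldots\}$. A jump adds $(1+q)((G-I)x^-)_i$ to $x_i$. Choose the initial state so that $x^-(1/p)=\mathbf z$. By \eqref{unit} the first jump adds $\mathbf e_1$, and by \eqref{wave} $x^-(2/p)=\Pi\mathbf z$. Since $\Pi$ commutes with $\Lambda$ and $G$, induction gives $x^-((n+1)/p)=\Pi^n\mathbf z$ for all $n\geq0$. This solution is nonzero and periodic.
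\end{pf}

\begin{remark}
Fix $\omega>0$, $d$ and $LT<\pi$, and suppose that $\frac2\pi\omega+\tan(LT/2)\neq\tanh(d/2)$. For all sufficiently small $\gamma$, the networks with $\|G\|\leq\gamma$ and $\Mn G\leq\omega$ are all uniformly ISS over $\mathcal S[T]$ if and only if $\frac2\pi\omega+\tan(LT/2)<\tanh(d/2)$. Sufficiency follows from Theorem~\ref{main}. For necessity apply Theorem~\ref{sharp} with $n$ equal numbers $\sigma_j$ followed by zeros, where $n$ is large and $\sum_j\sigma_j/j=\omega$.
\end{remark}

Theorem~\ref{sharp} constructs an operator with given bounds on its singular values. In the next theorem the operator itself is given.

\begin{thm}\label{nec}
Let $G$ be a compact operator on a separable real Hilbert space and let $T>0$. In the coordinates of an orthonormal basis consider the network
\begin{equation}\label{reset}
\dot x_i=u_i,\quad t\notin\mathbb T_i,\qquad x_i=\varepsilon(Gx^-)_i,\quad t\in\mathbb T_i .
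\end{equation}
(a) If $\Mn G<\infty$, there is $\varepsilon_0>0$ such that for $|\varepsilon|<\varepsilon_0$ and for every basis, \eqref{reset} is uniformly ISS over $\mathcal S[T]$.

(b) If $\Mn G=\infty$, there are a basis and $T$-periodic sequences from $\mathcal S[T]$ for which \eqref{reset} is not ISS for any $\varepsilon\neq0$.
\end{thm}
\begin{pf}
Part (a) is Theorem~\ref{main} with $L=0$ and $d=\infty$.

For (b) we use sequences $\mathbb T_i=\tau_i+\{0,1,2,\ldots\}$ with phases $\tau_i\in(0,1)$. Let $\mathcal L(G)$ be the matrix that keeps the entries $G_{ij}$ with $\tau_j<\tau_i$ and has zeros elsewhere. Suppose that \eqref{reset} is ISS for some $\varepsilon\neq0$, and put $u=0$. By linearity and periodicity the solutions decay exponentially. So $\bar x=\sum_{n\geq0}x(n)$ converges and depends boundedly on $x(0)$. In each coordinate,
\begin{equation*}
x(n+1)=\varepsilon Gx(n)+\varepsilon\mathcal L(G)\big(x(n+1)-x(n)\big).
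\end{equation*}
The rows of $\mathcal L(G)$ are square summable, so we may sum over $n$. This gives $\varepsilon\mathcal L(G)x(0)=x(0)-(I-\varepsilon G)\bar x$. Hence $\mathcal L(G)$ is bounded.

The part of $G$ with $\tau_i=\tau_j$ is block diagonal and bounded. Thus $\mathcal L(G^*)$ is bounded as well, and so is $\mathcal L(G\pm G^*)$. One of the operators $G\pm G^*$, say $S$, has infinite Matsaev norm. It remains to find a basis and phases for which $\mathcal L(S)$ is unbounded.

The matrix $\Sigma=p^{-1}(\Pi+\ldots+\Pi^{p-1})$ has entries $p^{-1}\mathrm{sign}(i-j)$ and eigenvalues $\pm\mathrm ic_k$, where $c_k=p^{-1}\cot(\vartheta_k/2)$ and $k\leq p/2$. If $S$ is skew-symmetric, put $\Sigma'=\Sigma$ and give the $j$th coordinate the phase $j/(p+1)$. If $S$ is symmetric, put $\Sigma'=\Sigma\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and give this phase to the $j$th pair of coordinates. In the second case $\Sigma'$ is symmetric with eigenvalues $\pm c_k$. In both cases, testing $\mathcal L(S')$ on vectors that do not depend on $j$ gives
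\begin{equation}\label{trace}
|\tr(\Sigma'^TS')|\leq4\|\mathcal L(S')\|
\end{equation}
for every matrix $S'$ with the same order and symmetry as $\Sigma'$.

Let $V_0$ be a finite-dimensional invariant subspace of $S$. Apart from its kernel, $S$ splits on $V_0^\perp$ into invariant lines in the symmetric case and invariant planes in the skew-symmetric case. Its norms $\mu_1\geq\mu_2\geq\ldots$ on them tend to zero, and $\sum\mu_k/k=\infty$. By \eqref{cot} we can choose $n$ and then $p$ so that $\sum_{k\leq n}\mu_kc_k$ is as large as we wish.

Identify the first $n$ lines or planes with invariant lines or planes of $\Sigma'$ that belong to $c_1,\ldots,c_n$, matching signs or orientations. Identify the remaining ones of $\Sigma'$ with lines or planes on which $S$ is very small. We obtain a finite-dimensional invariant subspace $V\perp V_0$ and an orthonormal basis of $V$ in which
\begin{equation*}
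\tr(\Sigma'^TS|_V)\geq\sum_{k\leq n}\mu_kc_k-1 .
\end{equation*}
By \eqref{trace}, $\|\mathcal L(S|_V)\|$ can be made arbitrarily large.

Repetition gives mutually orthogonal subspaces $V_1,V_2,\ldots$ with $\|\mathcal L(S|_{V_m})\|\geq m$. Complete their bases to an orthonormal basis, giving the new vectors the phase $1/2$. Each $\mathcal L(S|_{V_m})$ is a submatrix of $\mathcal L(S)$, which is therefore unbounded.
\end{pf}

\section{Discussion and Conclusion}

Theorem~\ref{main} shows that contractive jumps can stabilize an unstable flow without coordination between the impulse sequences. It applies even when there are infinitely many subsystems, the impulse times are dense and the matrix of nonnegative gains is unbounded. For networks \eqref{net}, condition \eqref{region} gives the kind of balance that \cite{DF16} asked for. The jumps supply the margin $\tanh(d/2)$, the flow uses $\tan(LT/2)$ of it, and the coupling uses $\frac2\pi\Mn G$ up to the error term. By Theorem~\ref{nec}, the operators of finite Matsaev norm are exactly the compact operators that tolerate, at some positive strength, every orthonormal choice of coordinates and all admissible impulse times.

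The results have limits. We have not computed $C_0$, and the value that the proof yields is large. For small networks, conditions based on gain matrices can therefore be better. The exact size of the correction to \eqref{region} is not determined. The necessary conditions concern the worst network with the given data, or the worst basis, and do not apply to each network separately.

Since singular values do not see sparsity, Theorem~\ref{main} excludes noncompact couplings in the jumps, such as those of a lattice. In the flow such couplings are allowed. We have also assumed that the coupling in the jumps is linear and that all local jumps are contractive. It remains open to find an equally sharp condition for the sum of a sparse and a compact coupling, and for networks in which some subsystems have stable flows and destabilizing jumps.

\end{document}
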